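# Near-Optimal Moment Propagation for Stochastic Polynomial Systems on Compact Sets using a Riccati Closure of Carleman Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated Carleman linearization returns the exact $j$th moment at time $t$ of a discrete-time stochastic polynomial system of degree $d$ if the truncation limit $N$ is at least $jd^t$. We keep this property and control the error at later times. To do so, we replace the discarded moments by a linear feedback of the retained ones, computed from a Riccati equation. For every system with i.i.d. coefficients that evolves in a compact invariant subset of $\mathbb R^n$ with nonempty interior, the error over a horizon $H$ is within a factor $O(HN^{n/2})$ of the smallest worst-case error obtainable from the initial moments of order at most $N$. Suppose also that the noise enters polynomially, has a compactly supported density, and satisfies an accessibility condition. The error then decays faster than every power of $N$, and as $O(\exp(-c\log^2N))$ if the density has bounded variation. These rates require no contraction. They hold uniformly over all times, for the closed system itself if the dynamics is exponentially mixing, and for a periodic continuation of its output otherwise. Examples show that neither rate can be improved in general, apart from the constants, and that plain truncation can diverge exponentially under the same assumptions.

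## 1. Introduction

A probabilistic safety guarantee rests on a forecast of the state, and moments are a convenient form for this forecast. For linear dynamics, the moments up to any order obey a closed linear recursion. For polynomial dynamics of degree $d\ge2$, the moments of order $N$ depend on those of order up to $dN$ one step earlier.

Pruekprasert et al. (2020) obtain a finite recursion by Carleman linearization and *plain truncation*, which sets all moments of order above $N$ to zero. Their main result, also Proposition 4.1 of Pruekprasert et al. (2024), is that the $j$th moment at time $t$ is exact if $jd^t\le N$. This covers only logarithmically many steps. Their bounds for later times involve moments of order up to $jd^t$ and need not be small. We ask whether a linear recursion of the same size can remain accurate long after exactness is lost.

In this paper, we regard the moments of orders $N+1,\dots,dN$ as a control input and choose them by a linear-quadratic regulator. The resulting system is linear, time-invariant, computed offline, and still exact for $jd^t\le N$. Assuming i.i.d. coefficients and a compact invariant state space with nonempty interior, we prove the following.

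1. Over a prescribed horizon $H$, the error is at most $O(HN^{n/2})$ times the best worst-case error of *any* method that uses the same initial moments (Theorem 3). It has a computable bound that involves no moment of order above $dN$ (Proposition 4).
2. For exponentially mixing systems, a comparison of this kind holds over the infinite horizon (Theorem 5).
3. For accessible systems with polynomially entering noise that has a compactly supported density, the error decays superpolynomially, uniformly in time (Theorem 9). Without mixing, the output is continued periodically after time $H$. For densities of bounded variation, accuracy $\varepsilon$ at all times needs only
$$N=\exp\big(O(\sqrt{\log(1/\varepsilon)})\big).$$

We work out two examples. For a stochastic logistic map with large growth rates, our method converges uniformly in time while plain truncation diverges. For a stochastic Chebyshev map, the optimal error is $\exp(-\log^2N/\log d+O(\log N))$, and our method attains this rate.

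The closest convergence result that we know is due to Wu and Li (2026). They prove geometric convergence of plain truncation, uniformly in time, for deterministic maps whose coefficient norms satisfy a majorant condition. In the quadratic case, their condition forces convergence to a fixed point. Their constants are explicit and dimension-free, whereas ours depend on the dimension. Our results, on the other hand, apply to strongly nonlinear and chaotic systems. For differential equations, Forets and Pouly (2017) and Boreale and Collodi (2026) prove convergence on limited horizons or in a contractive regime. Other discretizations have been used to compute invariant measures of expanding maps (Wormell, 2019) and of noisy maps (Braverman et al., 2012; Pacifico et al., 2026).

The view of higher moments as inputs comes from Lamperski et al. (2019), who use it to bound moments by semidefinite programming. Riccati equations appear, with a different cost, in the closure theory of Turkington (2013). Testing approximate moments against polynomial approximations of a value function is a known route to convergence rates (Korda et al., 2017). Other borrowed arguments are credited where they are used.

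Section 2 writes the moment equations as a control system. Section 3 introduces the closure and bounds its error, and Section 4 derives convergence rates. Section 5 contains the examples, and Section 6 concludes.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $x^{[i]}$ for the $i$th Kronecker power, and $\mathcal P_N$ for the real polynomials on $\mathbb R^n$ of total degree at most $N$. The supremum norm, oscillation and Lipschitz constant of $u$ on the set $K$ introduced below are $\|u\|_K$, $\operatorname{osc}(u)$ and $\operatorname{Lip}(u)$. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$. Constants $C,c>0$ and $\theta\in(0,1)$ may change from line to line. They may depend on the system, on $K$, and on the polynomial $p$ being estimated, but not on $N$, $H$, $t$, or the initial distribution.

## 2. Carleman Linearization as a Control System

This section sets up the moment equations and identifies the error that no method can avoid.

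### 2.1 Stochastic Polynomial Systems on Compact Sets

For $d\ge2$, consider
$$x(t+1)=f_t(x(t)),\qquad f_t(x)=\sum_{i=0}^dF_i(t)x^{[i]},\qquad x(0)=x_0\in\mathbb R^n. \tag{1}$$
The next two assumptions hold throughout.

**Assumption 1.** The random maps $f_t$ are i.i.d. and independent of $x_0$. Their coefficients and $x_0$ have finite moments of all orders.

**Assumption 2.** There is a compact set $K\subset\mathbb R^n$ with nonempty interior such that $x_0\in K$ and $f_0(K)\subseteq K$ almost surely.

Assumption 1 is the setting of Pruekprasert et al. (2020). Assumption 2 is additional, and it is not needed for the exactness statement in Theorem 3(a).

### 2.2 Moment Equations with Inputs

Let $(Pu)(x)=\mathbb E[u(f_0(x))]$. Then $\mathbb E[u(x(t))]=\mathbb E[(P^tu)(x_0)]$, and
$$P1=1,\qquad P\mathcal P_N\subseteq\mathcal P_{dN},\qquad \|Pu\|_K\le\|u\|_K. \tag{2}$$

Fix $N\ge1$ and a probability measure $\mu$ on $K$ such that
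$$\|u\|_K\le\Lambda\|u\|_\mu\quad(u\in\mathcal P_{dN}),\qquad\text{where }\ \Lambda^2=2^n\binom{dN+n}{n}=O(N^n). \tag{3}$$
If $K$ is a box, the product arcsine measure works, because its orthonormal Chebyshev polynomials are bounded by $2^{n/2}$. In general, $\mu$ exists by the theorem of Kiefer and Wolfowitz (1960): for any $D$-dimensional space of continuous functions on a compact set, some finitely supported probability measure satisfies $\|u\|_K^2\le D\|u\|_\mu^2$ on that space.

Let the column vector $\varphi$ be a $\mu$-orthonormal basis of $\mathcal P_N$ with first entry $1$, and let $\psi$ complete it to an orthonormal basis of $\mathcal P_{dN}$. Define matrices $A,B$ by $P\varphi=A\varphi+B\psi$. They depend on the noise only through the moments of the coefficients up to order $N$. The vectors $y(t)=\mathbb E[\varphi(x(t))]$ and $v(t)=\mathbb E[\psi(x(t))]$ satisfy
$$y(t+1)=Ay(t)+Bv(t). \tag{4}$$
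This is the expected Carleman system in orthonormal coordinates. By (3), the stacked vector $z(t)=(y(t),v(t))$ satisfies $|z(t)|\le\Lambda$.

We call any sequence of state-input pairs satisfying (4) a *trajectory*, whether or not it consists of moments. For a vector $\zeta$ and $u\in\mathcal P_{dN}$, let $\langle\zeta,u\rangle$ be the scalar product of $\zeta$ with the coefficients of $u$ in the basis $(\varphi,\psi)$. Then $|\langle\zeta,u\rangle|\le|\zeta|\,\|u\|_K$ and $\langle z(t),u\rangle=\mathbb E[u(x(t))]$. A sequence $\zeta(t)$ is a trajectory exactly when
$$\langle\zeta(t+1),q\rangle=\langle\zeta(t),Pq\rangle\qquad(q\in\mathcal P_N,\ t\ge0). \tag{5}$$

### 2.3 The Optimal Error

For polynomials $u$ and $p$, define
$$\delta_N(u)=\min_{q\in\mathcal P_N}\|u-q\|_K,\qquad \mathcal E_N(p,t)=\max_{0\le s\le t}\delta_N(P^sp),\qquad \mathcal E_N(p)=\sup_{t\ge0}\mathcal E_N(p,t).$$
The following duality between moment matching and approximation is classical; see, e.g., Lepski et al. (1999).

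**Lemma 1.** *We have*
$$\inf_g\ \sup_{x_0}\ \big|\mathbb E[p(x(t))]-g(y(0))\big|=\delta_N(P^tp),$$
*where $g$ ranges over all functions and $x_0$ over all distributions on $K$.*

*Proof.* A best approximation $q\in\mathcal P_N$ of $P^tp$ gives the estimate $\mathbb E[q(x_0)]$, which proves the upper bound. Conversely, suppose $\delta=\delta_N(P^tp)>0$. By the Hahn–Banach and Riesz theorems, some signed measure $\sigma$ on $K$ of total variation $1$ annihilates $\mathcal P_N$ and satisfies $\int P^tp\,d\sigma=\delta$. The probability measures $2\sigma_+$ and $2\sigma_-$ give the same $y(0)$, and their values of $\mathbb E[p(x(t))]$ differ by $2\delta$. ∎

Thus $\mathcal E_N(p,t)$ is the best worst-case error up to time $t$, even among nonlinear and time-varying methods of unlimited cost.

## 3. Moment Approximation through Feedback

We now close (4) by a feedback and compare the resulting error with $\mathcal E_N$.

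### 3.1 Approximate Moments and the Closed System

Given a gain matrix $L$, put $A_L=A+BL$ and define the *closed system*
$$\tilde y(t+1)=A_L\tilde y(t),\qquad \tilde y(0)=y(0). \tag{6}$$
Then $\tilde z(t)=(\tilde y(t),L\tilde y(t))$ is a trajectory. For $p=c_p^\top\varphi\in\mathcal P_N$, the approximate moment and its error are
$$\tilde p(t)=c_p^\top\tilde y(t),\qquad e_p(t)=\mathbb E[p(x(t))]-\tilde p(t).$$
Monomials $p$ of degree $j$ give the entries of $\mathbb E[x^{[j]}(t)]$. Plain truncation is the gain for which $\langle(y,Ly),\cdot\rangle$ vanishes, for every $y$, on all monomials of degree above $N$.

We choose a different gain. Fix an integer $H\ge2$, let $\beta=1-1/H$, and set
$$J(y)=\inf\Big\{\sum_{t\ge0}\beta^t|\zeta(t)|^2:\ \zeta\text{ is a trajectory with initial state }y\Big\}.$$
The true moments form a trajectory, so $J(y(0))\le\Lambda^2H$ for every initial distribution. In particular, $J(\varphi(x))$ is finite for $x\in K$. These vectors span the state space, so $J$ is finite everywhere, and the pair $(\sqrt\beta A,\sqrt\beta B)$ is stabilizable.

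By standard linear-quadratic theory (Lancaster and Rodman, 1995), $J(y)=y^\top Xy$, where $X$ is the unique positive semidefinite solution of
$$X=I+\beta A^\top XA-\beta^2A^\top XB(I+\beta B^\top XB)^{-1}B^\top XA,$$
and the infimum is attained by the feedback
$$L=-\beta(I+\beta B^\top XB)^{-1}B^\top XA.$$
We call (6) with this gain the *Riccati closure*. The gain does not depend on $p$ or on the initial distribution. By optimality,
$$\sum_{t\ge0}\beta^t|\tilde z(t)|^2\le\Lambda^2H. \tag{7}$$

### 3.2 Error Bounds on a Finite Horizon

Our bounds come from a telescoping identity.

**Lemma 2.** *Let $q_0,\dots,q_t\in\mathcal P_N$ with $q_0=p$, and put $r_k=Pq_k-q_{k+1}$. For every gain,*
$$e_p(t)=\sum_{k=0}^{t-1}\big\langle z(t-1-k)-\tilde z(t-1-k),\,r_k\big\rangle.$$

*Proof.* The difference $\zeta=z-\tilde z$ is a trajectory. By (5),
$$\langle\zeta(t-k),q_k\rangle-\langle\zeta(t-k-1),q_{k+1}\rangle=\langle\zeta(t-k-1),r_k\rangle.$$
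Sum over $k$, and note that $\langle\zeta(0),q_t\rangle=0$ because $\tilde y(0)=y(0)$. ∎

Take $q_k$ to be a best approximation of $P^kp$. Since
$$r_k=P(q_k-P^kp)+(P^{k+1}p-q_{k+1}) \tag{8}$$
and $|\langle z(s),r_k\rangle|\le\|r_k\|_K$, we obtain
$$|e_p(t)|\le\sum_{k=0}^{t-1}\big(1+|\tilde z(t-1-k)|\big)\big(\delta_N(P^kp)+\delta_N(P^{k+1}p)\big). \tag{9}$$
A closure is therefore nearly optimal as soon as it keeps $\tilde z$ of moderate size.

**Theorem 3.** *Let $p\in\mathcal P_j$ with $j\le N$.*

*(a) For every gain, $e_p(t)=0$ if $jd^t\le N$.*

*(b) For the Riccati closure, every distribution of $x_0$ on $K$, and every $t\le H$,*
$$|e_p(t)|\le6\Lambda H\,\mathcal E_N(p,t).$$

*Proof.* For (a), take $q_k=P^kp$ in Lemma 2, so that all $r_k$ vanish. For (b), we have $\beta^{-s}\le\mathrm e$ when $s\le H-1$. The Cauchy–Schwarz inequality and (7) give $\sum_{s<t}|\tilde z(s)|\le\sqrt{\mathrm e}\,\Lambda H$. By (9) and $\Lambda\ge1$,
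$$|e_p(t)|\le2(1+\sqrt{\mathrm e})\Lambda H\,\mathcal E_N(p,t)\le6\Lambda H\,\mathcal E_N(p,t).\qquad∎$$

The proof of (a) works in any basis and without Assumption 2, so it contains the exactness result of Pruekprasert et al. (2020). Part (b) extends that result, since $\mathcal E_N(p,t)=0$ when $jd^t\le N$.

Safety analysis also needs a bound that can be evaluated. Define
$$\varepsilon_p(t)=\Lambda\sum_{k=0}^{t-1}\big|\,c_p^\top A_L^kB\,[\,-L\ \ I\,]\,\big|.$$
This takes $O(t)$ offline matrix-vector products in dimension $O(N^n)$. A posteriori bounds are familiar in Koopman approximation; see Conradie et al. (2026). For the Riccati closure, this one is also close to the optimal error.

**Proposition 4.** *For every gain, $|e_p(t)|\le\varepsilon_p(t)$ for all $t$. For the Riccati closure and $t\le H$,*
$$\varepsilon_p(t)\le12\Lambda^2H^2\,\mathcal E_N(p,t).$$

*Proof.* Apply Lemma 2 with $q_k=c_p^\top A_L^k\varphi$. Then $r_k=c_p^\top A_L^kB(\psi-L\varphi)$, so $\langle\tilde z(s),r_k\rangle=0$. Hence
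$$|e_p(t)|\le\sum_{k<t}\|r_k\|_K\le\Lambda\sum_{k<t}\|r_k\|_\mu=\varepsilon_p(t).$$
Next, $q_k(x)$ is the output $\tilde p(k)$ when $x_0=x$. For the Riccati closure, Theorem 3 thus gives $\|q_k-P^kp\|_K\le6\Lambda H\mathcal E_N(p,t)$ for $k\le t\le H$. By (8), $\|r_k\|_\mu\le12\Lambda H\mathcal E_N(p,t)$ for $k<t$. ∎

### 3.3 Error Bounds on the Infinite Horizon

The restriction $t\le H$ can be removed when the system forgets its initial state.

**Assumption 3 (exponential mixing).** There are $C$ and $\theta\in(0,1)$ such that $\operatorname{osc}(P^tu)\le C\theta^t\operatorname{Lip}(u)$ for all polynomials $u$ and all $t\ge0$.

**Theorem 5.** *Suppose that Assumption 3 holds, and fix a polynomial $p$. For all large $N$, all $H\ge N^{n+2}$, and every distribution of $x_0$ on $K$, the Riccati closure satisfies*
$$\sup_{t\ge0}|e_p(t)|\le CN^{2n+3/2}\,\mathcal E_N(p)\log\big(\mathrm e+1/\mathcal E_N(p)\big).$$
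*The right side is read as $0$ if $\mathcal E_N(p)=0$.*

*Proof.* Call a state *neutral* if its first coordinate is zero. Since $P1=1$, the first coordinate is constant along every trajectory.

*Step 1: neutral states have small cost.* Expand $u\in\mathcal P_{dN}$ in the Chebyshev basis of a cube contained in $K$. The coefficients are at most $2^n\|u\|_K$ in absolute value, and each basis polynomial has gradient at most $C^N$ on the convex hull of $K$. Hence $\operatorname{Lip}(u)\le C^N\|u\|_K$. By Assumption 3 and (2), for some $C\ge2$,
$$\operatorname{osc}(P^tu)\le\gamma_t\|u\|_K,\qquad\gamma_t=\min\{2,C^N\theta^t\}.$$
Put $\Gamma=\Lambda^2\sum_t\gamma_t^2$. Then $1\le\Gamma\le CN^{n+1}$, so $H\ge2\Gamma$ for large $N$.

For a neutral state $y$, the signed measure $\sigma=(y^\top\varphi)\mu$ has mass zero and total variation at most $|y|$. Setting $\langle\zeta(t),u\rangle=\int P^tu\,d\sigma$ defines a trajectory with initial state $y$. It satisfies $|\langle\zeta(t),u\rangle|\le|y|\gamma_t\Lambda\|u\|_\mu$. Therefore $J(y)\le\Gamma|y|^2$.

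*Step 2: neutral closed-loop trajectories decay.* Let $\zeta$ be the closed-loop trajectory from a neutral state $y$, and put $J_t=J(A_L^ty)$. Optimality gives $J_t=|\zeta(t)|^2+\beta J_{t+1}$, and Step 1 gives $|\zeta(t)|^2\ge J_t/\Gamma$. Since $\beta\ge1-1/(2\Gamma)$,
$$J_{t+1}\le\beta^{-1}(1-1/\Gamma)J_t\le\big(1-1/(2\Gamma)\big)J_t.$$
Thus $|\zeta(t)|\le\sqrt{J_t}\le\sqrt\Gamma\,(1-1/(4\Gamma))^t|y|$, and
$$\sum_{t\ge0}|\zeta(t)|\le4\Gamma^{3/2}|y|. \tag{10}$$

*Step 3: $\tilde z$ is bounded.* For each $s\ge1$, (10) applies to $\zeta(t)=\tilde z(t+s)-\tilde z(t)$. Taking $s=1$ shows that $\tilde z(t)$ has a limit $\tilde z(\infty)$. Since $\sum_{s\ge1}\beta^s=H-1$, (7) gives some $s\ge1$ with $|\tilde z(s)|\le2\Lambda$. For this $s$ we have $|\tilde y(s)-\tilde y(0)|\le3\Lambda$, so for every $t$,
$$|\tilde z(t)-\tilde z(\infty)|\le\sum_{k\ge0}|\zeta(t+ks)|\le12\Gamma^{3/2}\Lambda.$$
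Using this at both $t$ and $s$ gives $|\tilde z(t)|\le26\Gamma^{3/2}\Lambda\le CN^{2n+3/2}$.

*Step 4: summation.* By Assumption 3, $\delta_N(P^kp)\le\min\{\mathcal E_N(p),C\theta^k\}$. The sum over $k$ is at most $C\mathcal E_N(p)\log(\mathrm e+1/\mathcal E_N(p))$. Insert this and Step 3 in (9). ∎

### 3.4 Tail Probability Bounds

Let $S$ be a measurable safe region, and let $p\in\mathcal P_N$ be nonnegative on $K$ and at least $1$ on $K\setminus S$. For a ball with center $\bar x$ and radius $\alpha$, one can take $p(x)=|x-\bar x|^2/\alpha^2$. Markov's inequality and Proposition 4 give
$$\mathbb P(x(t)\notin S)\le\tilde p(t)+\varepsilon_p(t).$$
This exceeds the bound obtained from the exact moments by at most $2\varepsilon_p(t)$.

## 4. Convergence Rates

It remains to estimate $\mathcal E_N(p)$. We first treat contracting systems, and then show that noise can take the place of contraction.

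### 4.1 Contracting Systems

We use the uniform Bernstein–Walsh–Siciak theorem (Pleśniak, 1972). If $K\subset\mathbb R^n$ is compact and $\Omega\supset K$ is open in $\mathbb C^n$, there are $C$ and $\theta<1$ such that $\delta_N(u)\le C\theta^N\sup_\Omega|u|$ for every bounded holomorphic $u$ on $\Omega$ that is real on $K$.

**Proposition 6.** *If $f_0(\Omega)\subseteq\Omega$ almost surely for some bounded open set $\Omega\subset\mathbb C^n$ containing $K$, then $\mathcal E_N(p)\le C\theta^N$. Such a set exists if, for a constant $\lambda<1$, the Jacobian of $f_0$ almost surely has operator norm at most $\lambda$ on $K$.*

*Proof.* We have $\sup_\Omega|P^tp|\le\sup_\Omega|p|$, which gives the first claim. For the second, Assumption 2 bounds the coefficients of $f_0$ by a constant. Hence its Jacobian has norm at most $1$ on the open complex $\eta$-neighborhood $\Omega$ of $K$, for some constant $\eta>0$. If $x\in K$ and $|x'-x|<\eta$, then $|f_0(x')-f_0(x)|<\eta$, so $f_0(x')\in\Omega$. ∎

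For real systems, the condition of Wu and Li (2026) implies the first hypothesis, with concentric balls as $K$ and $\Omega$.

### 4.2 From Smoothing to Superpolynomial Rates

Fix $m\ge1$. We measure the smoothing effect of $m$ steps by
$$\kappa(M)=\sup\{\delta_M(P^mu):\ u\text{ a polynomial},\ \|u\|_K\le1\}.$$
Combined with the degree bound in (2), even a slow decay of $\kappa$ gives a fast decay of $\mathcal E_N$. The argument resembles the bootstrapping of Fourier decay for distributional fixed points in Fill and Janson (2000).

**Lemma 7.** *Let $p\in\mathcal P_j$ with $1\le j\le N$, and let $k$ be the largest integer with $jd^{mk}\le N$. Then*
$$\mathcal E_N(p)\le\|p\|_K\prod_{i=1}^k\kappa(jd^{mi}).$$
*If $\kappa(M)\to0$, then $\mathcal E_N(p)=O(N^{-a})$ for every $a>0$. If $\kappa(M)\le CM^{-s}$ with $s>0$, then*
$$\mathcal E_N(p)\le\exp\Big(-\frac{s\log^2N}{2m\log d}+O(\log N)\Big). \tag{11}$$

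*Proof.* Let $q\in\mathcal P_M$ be a best approximation of a polynomial $u$. Since $P^mq\in\mathcal P_{d^mM}$,
$$\delta_{d^mM}(P^mu)=\delta_{d^mM}\big(P^m(u-q)\big)\le\kappa(d^mM)\,\delta_M(u).$$
If $t\le mk$, then $\delta_N(P^tp)=0$. Otherwise, $k$ applications of this inequality give
$$\delta_N(P^tp)\le\delta_{jd^{mk}}(P^tp)\le\delta_j(P^{t-mk}p)\prod_{i=1}^k\kappa(jd^{mi}),$$
and $\delta_j(P^{t-mk}p)\le\|p\|_K$.

Now $k=\log N/(m\log d)+O(1)$. If $\kappa\to0$, the product is $O(\varepsilon^k)$ for every $\varepsilon>0$. If $\kappa(M)\le CM^{-s}$, it is at most $C^kd^{-smk(k+1)/2}$. ∎

### 4.3 Accessible Systems

The decay of $\kappa$ follows from an algebraic condition on how the noise enters.

**Assumption 4 (accessibility).** We have $f_t(x)=f(x,w(t))$, where $f$ is polynomial in $(x,w)\in\mathbb R^n\times\mathbb R^l$ and the $w(t)$ are i.i.d. with a compactly supported density $\rho$. Moreover, the following holds for some $m\ge1$. Let $\Phi(x,\omega)$ be the state reached from $x$ under the noise values $\omega=(w(0),\dots,w(m-1))$. For each $x\in K$, the Jacobian $\partial_\omega\Phi(x,\omega)$ has rank $n$ for at least one $\omega\in\mathbb R^{ml}$.

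This is the rank condition for forward accessibility (Meyn and Tweedie, 1993, Chapter 7). The noise may be arbitrarily small and may have fewer components than the state. For instance, the Hénon map $f(x,w)=(1-ax_1^2+x_2+w,\ bx_1)$ with $b\ne0$ satisfies the rank condition with $m=2$.

We call $\rho$ *regular* if there are $C,\alpha>0$ such that $\int|\rho(w+w')-\rho(w)|\,dw\le C|w'|^\alpha$ for all $w'$. Densities of bounded variation are regular. They include uniform densities on polytopes and normal densities truncated to boxes.

The next proof integrates by parts with a regularized Jacobian determinant, a technique from Malliavin calculus; compare Bogachev et al. (2018).

**Lemma 8.** *Under Assumption 4, $\kappa(M)\to0$. If $\rho$ is regular, then $\kappa(M)\le CM^{-s}$ for some $s>0$.*

*Proof.* Let $u$ be a polynomial with $\|u\|_K\le1$. After multiplication by a smooth cutoff equal to $1$ on $K$, we may assume that $u$ is smooth and $|u|\le2$ on $\mathbb R^n$. This does not change $P^mu$ on $K$. No constant below depends on $u$.

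Let $\bar\rho$ be the density of $\omega$, and let $\bar\rho_h$ be its convolution with a smooth compactly supported mollifier at scale $h\in(0,1]$. All $\bar\rho_h$ are supported in a fixed cube $Q$, and
$$\|\bar\rho_h\|_{L^\infty}\le Ch^{-ml},\qquad\|\nabla\bar\rho_h\|_{L^1}\le Ch^{-1}.$$
The quantity $\chi(h)=\|\bar\rho_h-\bar\rho\|_{L^1}$ tends to $0$ with $h$. It is at most $Ch^\alpha$ if $\rho$ is regular.

Put $G=\partial_\omega\Phi$ and $\Delta=\det(GG^\top)$. This is a nonnegative polynomial in $(x,\omega)$; let $\nu\ge1$ bound its degree. By Assumption 4, the continuous function $x\mapsto\max_Q\Delta(x,\cdot)$ is positive on $K$, hence bounded away from zero there. The inequality of Brudnyi and Ganzburg (1973) states that
$$\max_Q|g|\le\Big(\frac{4ml\operatorname{vol}Q}{\operatorname{vol}Z}\Big)^{\nu}\sup_Z|g|$$
for every polynomial $g$ of degree at most $\nu$ and every $Z\subseteq Q$ of positive measure. So, for $x\in K$ and $\eta\in(0,1]$, the set $\{\omega\in Q:\Delta\le\sqrt\eta\}$ has volume at most $C\eta^{1/(2\nu)}$. Outside this set, $\eta/(\Delta+\eta)\le\sqrt\eta$. Therefore
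$$\int_Q\frac{\eta}{\Delta+\eta}\,d\omega\le C\eta^{1/(2\nu)}\qquad(x\in K).$$

Take $\eta=h^{2\nu(ml+1)}$, and define for all $x\in\mathbb R^n$
$$U(x)=\int u(\Phi(x,\omega))\,\frac{\Delta}{\Delta+\eta}\,\bar\rho_h(\omega)\,d\omega.$$
The preceding estimates give $\|P^mu-U\|_K\le2\chi(h)+Ch$.

The polynomial vector field $Y_i=G^\top\operatorname{adj}(GG^\top)\,\partial_{x_i}\Phi$ satisfies $GY_i=\Delta\,\partial_{x_i}\Phi$. Hence $\Delta\,\partial_{x_i}(u\circ\Phi)=Y_i\cdot\nabla_\omega(u\circ\Phi)$, and integration by parts gives
$$\partial_{x_i}U=\int(u\circ\Phi)\Big[\bar\rho_h\,\partial_{x_i}\frac{\Delta}{\Delta+\eta}-\operatorname{div}_\omega\frac{\bar\rho_hY_i}{\Delta+\eta}\Big]d\omega.$$
On a fixed cube containing $K$, it follows that $|\nabla U|\le C\eta^{-2}h^{-1}=Ch^{-b}$, where $b=4\nu(ml+1)+1$.

By Jackson's theorem (Timan, 1963), a function with Lipschitz constant $R$ on this cube is within $CR/M$ of $\mathcal P_M$. Choosing $h=M^{-1/(b+1)}$ yields $\kappa(M)\le2\chi(h)+Ch$, which proves both claims. ∎

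An accessible system may be periodic or have several stationary distributions. To cover these cases, we continue the output periodically. Let $\tau_N$ be the largest factorial not exceeding $N$. Put $\hat p(t)=\tilde p(t)$ for $t\le H$, and $\hat p(t)=\hat p(t-\tau_N)$ for $t>H$.

**Theorem 9.** *Suppose that Assumptions 1, 2 and 4 hold. Fix a polynomial $p$, and use the Riccati closure with $H=N^{n+2}$. As $N\to\infty$,*
$$\sup_{t\ge0}\ \sup_{x_0}\ \big|\mathbb E[p(x(t))]-\hat p(t)\big|=O(N^{-a})\qquad\text{for every }a>0,$$
*where $x_0$ ranges over all distributions on $K$. If $\rho$ is regular, the left side is $O(\exp(-c\log^2N))$ for some $c>0$. If Assumption 3 also holds, both statements hold with $\tilde p$ in place of $\hat p$.*

*Proof.* By Lemmas 7 and 8, $\mathcal E_N(p)$ decays at the stated rates. These rates absorb powers of $N$ and the logarithm in Theorem 5. Thus Theorem 5 gives the last claim, and Theorem 3 handles the times $t\le H$ in the other two.

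For $t>H$, regard $P$ as an operator on the continuous functions on $K$. By density of the polynomials, the image of the unit ball under $P^m$ is a bounded set within distance $\kappa(M)$ of $\mathcal P_M$. Hence $P^m$ is compact.

If a positive operator on this space preserves constants and has a compact power, then its spectrum on the unit circle consists of finitely many roots of unity, each a simple pole of the resolvent (Dunford and Schwartz, 1958, Section VIII.8). So, for some integer $\tau\ge1$, the powers of $P^\tau$ converge geometrically in norm. It follows that
$$\|P^tp-P^{t'}p\|_K\le C\theta^{t'}\qquad\text{whenever }t\ge t'\text{ and }\tau\text{ divides }t-t'.$$
For large $N$, $\tau$ divides $\tau_N$. By definition, $\hat p(t)=\tilde p(t')$ for some $t'\in(H-\tau_N,H]$ congruent to $t$ modulo $\tau_N$, and $t'\ge N$. The error at time $t$ is therefore at most $6\Lambda H\mathcal E_N(p)+C\theta^N$. ∎

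The method needs no knowledge of $m$, the period, or the mixing rate.

## 5. Examples

We treat two scalar systems analytically, with $p(x)=x$. For $n=1$, the coefficient of $x^{dk}$ in $Px^k$ is $\mathbb E[F_d(0)^k]$. So the coefficient of $x^{d^t}$ in $P^tp$ is
$$\ell_t=\prod_{i=0}^{t-1}\mathbb E\big[F_d(0)^{d^i}\big]. \tag{12}$$
If $t\ge1$ and $N=d^t-1$, then $P^kp\in\mathcal P_N$ for $k<t$, and (5) gives $\tilde p(t)=\langle\tilde z(0),P^tp\rangle$. Plain truncation then omits exactly the term of degree $d^t$, so its error is
$$e_p(t)=\ell_t\,\mathbb E[x_0^{N+1}]. \tag{13}$$

### 5.1 Stochastic Logistic Map

Consider $x(t+1)=r(t)x(t)(1-x(t))$, where the $r(t)$ are independent and uniform on $[a,b]$.

Pruekprasert et al. (2020) take $[a,b]=[0.3,0.7]$. Every map is then a $0.7$-contraction of $K=[0,1]$, so Assumption 3 holds. By Proposition 6 and Theorem 5, the Riccati closure with $H=N^3$ converges geometrically, uniformly over all times and all initial distributions on $[0,1]$.

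Now let $1<a<b<4$, a range that includes chaotic parameters. For $0<\eta\le\min\{1-1/a,\ 1-b/4\}$, the interval $K=[\eta,1-\eta]$ is invariant. Since $x(1-x)>0$ on $K$, Assumption 4 holds with $m=1$ and a regular density. Theorem 9 gives the error bound $O(\exp(-c\log^2N))$ at all times.

If also $a<3$, the periodic continuation is unnecessary. Indeed, the law of $r(0)x(1-x)$ is continuous in total variation on $K$. So there is $h>0$ such that $|Pu(x)-Pu(x')|\le\frac12\operatorname{osc}(u)$ whenever $|x-x'|\le h$. For a fixed $r\in(a,b)$ with $r<3$, the iterates of the logistic map converge to $1-1/r$ uniformly on $K$. Hence, for some $k$, the set $f_{k-1}\circ\dots\circ f_0(K)$ has diameter at most $h$ with probability $\pi_0>0$. This gives $\operatorname{osc}(P^{k+1}u)\le(1-\pi_0/2)\operatorname{osc}(u)$, and Assumption 3 follows.

For plain truncation, (12), (13) and Jensen's inequality give
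$$|e_p(t)|\ge\mathbb E[x_0]\big(\mathbb E[r(0)]\,\mathbb E[x_0]\big)^N\qquad(N=2^t-1).$$
With $[a,b]=[2.9,3.9]$ and $\mathbb E[x_0]=1/2$, its error is at least $1.7^N/2$ at the first time not covered by Theorem 3(a). The change of closure is therefore necessary for Theorem 9.

### 5.2 Stochastic Chebyshev Map

Let $T_d$ be the Chebyshev polynomial of degree $d$. On $K=[-1,1]$, consider
$$x(t+1)=\frac{1-T_d(x(t))}{2}\,w_1(t)+\frac{1+T_d(x(t))}{2}\,w_2(t),$$
where the $w(t)$ are i.i.d. in the triangle $\{-1\le w_1\le w_2\le1\}$. The two weights are nonnegative and sum to $1$. Hence $K$ is invariant, and Assumption 4 holds with $m=1$ whenever $w$ has a density.

**Proposition 10.** *For this system and $p(x)=x$, the following hold.*

*(a) If $w$ is uniform on the triangle, then*
$$\mathcal E_N(p)=\exp\Big(-\frac{\log^2N}{\log d}+O(\log N)\Big).$$
*The same formula holds for $\sup_t\sup_{x_0}|e_p(t)|$ under the Riccati closure with $H\ge N^3$.*

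*(b) For every sequence $a_N\to\infty$, there is a density on the triangle for which $\mathcal E_N(p)\ge N^{-a_N}$ for all large $N$.*

*(c) If $w=(-1,1)$ is deterministic, then $\delta_N(P^tp)=1$ whenever $N<d^t$.*

*Proof.* Put $\xi=(w_2-w_1)/2$ and $\lambda_k=\mathbb E[\xi^k]$. Here $F_d=2^{d-1}\xi$, so (12) gives $\ell_t=2^{d^t-1}\prod_{i<t}\lambda_{d^i}$. Chebyshev's theorem states that $\delta_{k-1}(x^k)=2^{1-k}$. Therefore
$$\delta_N(P^tp)\ge\prod_{i=0}^{t-1}\lambda_{d^i}\qquad(N<d^t). \tag{14}$$
Since $\|P^tp\|_K\le1$, this proves (c). For the other parts, let $N\ge2$ and choose $t$ with $d^{t-1}\le N<d^t$.

For (b), the $\lambda_k$ are nonincreasing and $t\le3\log N$, so $\mathcal E_N(p)\ge\lambda_N^{3\log N}$. Also $\lambda_N\ge\frac14\mathbb P(\xi\ge1-1/N)$. Since $a_N\to\infty$, we can choose a density for $\xi$ on $(0,1)$ for which this probability is at least $4\exp(-a_N/3)$ for all large $N$. Given $\xi$, take $w_1$ uniform on $[-1,1-2\xi]$. This defines the required density on the triangle.

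For (a), $\xi$ has density $2(1-\xi)$, so
$$\lambda_k=\frac{2}{(k+1)(k+2)}\ge\frac1{3k^2}.$$
By (14), $\mathcal E_N(p)\ge3^{-t}d^{-t(t-1)}$, which is the lower bound.

For the upper bound, let $u$ be a polynomial with $\|u\|_K\le1$. Write $Pu=g\circ T_d$, where $g(y)=\mathbb E\big[u\big(\frac{1-y}2w_1+\frac{1+y}2w_2\big)\big]$. If $W''=u$, integration over the triangle gives
$$(1-y^2)g(y)=2\big(W(1)-W(y)\big)-(1-y)\big(W(1)-W(-1)\big).$$
Hence $((1-y^2)g)''=-2u$, which implies
$$\big((1-y^2)^2g'\big)'=2(1-y^2)(g-u).$$
We integrate from the nearer endpoint and use $|g-u|\le2$. This gives $(1-y^2)^2|g'(y)|\le4(1-|y|)^2$, so $|g'|\le4$ on $K$. For $V(\vartheta)=g(\cos\vartheta)$ and $y=\cos\vartheta$, we then have
$$V''=(1-y^2)g''-yg'=3yg'+2(g-u),\qquad |V''|\le16.$$
Thus $(Pu)(\cos\vartheta)=V(d\vartheta)$ is even and periodic, with second derivative bounded by $16d^2$. By Jackson's theorem for periodic functions, it is within $CM^{-2}$ of a cosine polynomial of degree $M$. So $\kappa(M)\le CM^{-2}$ with $m=1$, and (11) gives the upper bound.

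Finally, $(1-y^2)g$ vanishes at $\pm1$, so solving $((1-y^2)g)''=-2u$ gives
$$g(y)=\int_{-1}^1\frac{(1+\min\{y,s\})(1-\max\{y,s\})}{1-y^2}\,u(s)\,ds\qquad(|y|<1).$$
The kernel is a probability density in $s$ that is at least $(1-|s|)/2$. Hence $\operatorname{osc}(Pu)\le\frac12\operatorname{osc}(u)$, and Assumption 3 holds. Theorem 5 and Lemma 1 now give the formula for the Riccati closure. ∎

By Lemma 1, these lower bounds apply to every method that uses only the initial moments of order at most $N$. Parts (a) and (b) show that both rates in Theorem 9 are optimal in general, apart from the constants. Part (c) shows that, under Assumptions 1 and 2 alone, $N\ge d^t$ can be necessary even for an approximate first moment.

## 6. Conclusion

We have closed the Carleman moment equations by a Riccati feedback. On a compact invariant set, this closure retains the exactness of plain truncation and is optimal, up to a polynomial factor, over any prescribed horizon. For accessible systems with a regular noise density, the truncation limit $jd^t$ needed for exactness can be replaced, at accuracy $\varepsilon$, by the time-independent limit $\exp(O(\sqrt{\log(1/\varepsilon)}))$. This uses periodic continuation in the absence of mixing, and the order is sharp.

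Our results assume exact arithmetic, and the exponent given by Lemma 8 can be small. Numerical performance at moderate $N$ remains to be studied. Compactness also excludes Gaussian noise and Gaussian initial states, such as those of the vehicle example of Pruekprasert et al. (2020). Weighted norms may allow an extension to such systems.
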